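# Offline Stochastic Shortest Path: Recovery, Memory and Optimality at Every Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors and at every sample size, the minimax error of offline policy learning in tabular stochastic shortest path (SSP) problems. With $n$ logged episodes, $S$ states, $A$ actions, optimal costs at most $B$ and a single-policy concentrability bound $C\ge2$, the error is
$$\widetilde\Theta\big(B\sqrt{x}+BSA\,x\big),\qquad x=\min\{1,SC/n\}.$$
The upper bound strengthens the instance-dependent theorem of Yin, Chen, Wang and Wang (2022). It keeps their leading term, needs no burn-in, allows zero costs, and has no polynomial dependence on hitting times. The second term is the price of recovering from situations that the data do not cover. Our policy uses memory within the episode, and this is necessary: a stationary output can have error linear in the optimal hitting time and exponential in $S$.

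## 1 Introduction

In a stochastic shortest path problem, an agent pays a cost at every step until it reaches a goal. In the offline version, it must choose its policy from $n$ episodes logged by a behavior policy $\mu$.

Yin et al. (2022) introduced this problem, and to our knowledge their guarantee is still the best available. For strictly positive costs and $n\ge n_0$, their algorithm PVI-SSP has suboptimality of order
$$\sum_{s,a}d^\star(s,a)\sqrt{\frac{\operatorname{Var}_{s,a}(c+V^\star)\,\iota}{n\,d^\mu(s,a)}}+\widetilde O\Big(\frac Bn\sum_{s,a}d^\star(s,a)\sqrt{\frac{ST}{d^\mu(s,a)\,d_m}}\Big).\tag{1}$$
Here $d^\star$ and $d^\mu$ are expected visit counts, $d_m$ is the least positive value of $d^\mu$, $T$ bounds the optimal hitting time, and $\iota$ is logarithmic. The burn-in $n_0$ grows polynomially with the hitting time, $1/d_m$, the inverse minimum cost and the longest logged episode. They also proved the lower bound $\Omega(B\sqrt{SC/n})$, and left open whether the polynomial dependence on $T$ can be removed.

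**Why is the burn-in hard to remove?** After the burn-in, every pair that $\mu$ can visit has been sampled many times. Before it, even a well-sampled action may lead to a state about which the data say nothing. When returns are bounded, this accident costs at most the range of the return. In SSP the agent must still find the goal, and the cost of doing so blindly enters the error.

**Our contributions.**

- We prove an instance-dependent bound for every $n$, given a *recovery policy* that reaches the goal at expected cost at most $J$ (Theorem 3.1). The remainder is $O(JSC\iota/n)$, and the only logarithm is $\iota=\log(8SA/\delta)$. In the regime of (1), no recovery is needed and the remainder improves by a factor of at least $\sqrt{ST}$.
- We construct a universal recovery policy with $J=\widetilde O(BSA)$ (Theorem 4.1). This gives a horizon-free guarantee under single-policy coverage alone (Theorem 4.2).
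- We prove a matching lower bound, so the term $BS^2AC/n$ is unavoidable. We also show that stationary outputs cannot attain this rate (Theorem 5.1), and neither can learners that do not know $B$ (Proposition 7.1).

### 1.1 Related works

**SSP with interaction.** Online regret $\widetilde O(B\sqrt{SAK}+BS^2A)$ over $K$ episodes is attainable (Tarbouriech et al., 2021; Xu et al., 2026). At $K=1$ this is a factor $S$ too large for our purposes, so we analyze recovery directly. Chen et al. (2023) study best-policy identification. They prove exponential hardness using a combination lock, and obtain positive results given a terminal action of known cost. Our recovery policy plays the role of that action, but we construct it.

**Offline tabular RL.** Pessimism gives minimax and instance-dependent guarantees when returns are bounded (Rashidinejad et al., 2021; Yin and Wang, 2021; Li et al., 2024). Ren et al. (2021) obtain nearly horizon-free bounds under uniform coverage. For average reward, Zurek et al. (2025) identify recovery from rare transitions as an obstacle and assume extra coverage to handle it. Ghosh et al. (2022) argue on Bayesian grounds that offline policies should adapt during deployment.

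**Techniques we borrow.** Our data split follows the two-fold subsampling of Li et al. (2024). Monotone Bernstein bonuses come from Zhang et al. (2021). We decouple through the absorbing states of Agarwal et al. (2020), and we avoid a covering argument by monotonicity of the Bellman residual, as in Zurek and Chen (2026). The recovery policy combines real-time search (Korf, 1990) with the usual cost perturbation, and its analysis uses chaining and Maz'ya-type truncation. The hard instances use parallel decision states as in Rashidinejad et al. (2021) and a tree as in Jaksch et al. (2010).

## 2 Problem setup

**Stochastic shortest path.** There are $S$ non-goal states, $A$ actions, an initial state $s_{\rm init}$ and an absorbing cost-free goal $g$. Playing a pair $z=(s,a)$ produces an *outcome* $(c,s')$, consisting of a cost in $[0,1]$ and a next state. Its law is unknown and depends only on $z$. We write $\bar c(z)=\mathbb E_zc$ and $P_zf=\mathbb E_zf(s')$. Every function on states is zero at $g$.

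**Policies and values.** A policy may be randomized and may depend on the history of the current episode. Its value $V^\pi(s)$ is its expected total cost from $s$, set to $+\infty$ unless it reaches $g$ almost surely. It is *proper* if it reaches $g$ almost surely from every state.

If a proper policy exists, there is an optimal policy $\pi^\star$ that is proper, stationary and deterministic (Bertsekas and Tsitsiklis, 1991; Bertsekas and Yu, 2013). Let $V^\star$ be its value, $B_\star=\max_sV^\star(s)$, and $T_\star$ its largest expected hitting time. Throughout, $B\ge\max\{1,B_\star\}$ and $T\ge T_\star$.

**The offline task.** The learner receives $n\ge2$ independent episodes of $\mu$ from $s_{\rm init}$ and outputs a policy $\bar\pi$. Its *gap* is $V^{\bar\pi}(s_{\rm init})-V^\star(s_{\rm init})$. There is no free interaction: every cost that $\bar\pi$ pays counts towards its value.

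**Notation.** Let $d^\mu(z)$ be the expected number of plays of $z$ in a logged episode, and $p(z)$ the probability of at least one play. Let $d^\star_s(z)$ be the expected number of plays under $\pi^\star$ started at $s$. With $\sigma^2(z)=\operatorname{Var}_z(c+V^\star(s'))$, define
$$\Phi_s=\sum_z\frac{d_s^\star(z)\,\sigma(z)}{\sqrt{d^\mu(z)}},\qquad K_s=\sum_z\frac{d_s^\star(z)}{d^\mu(z)},\qquad C^\star=\max_z\frac{d^\star_{s_{\rm init}}(z)}{d^\mu(z)}.$$
Only pairs visited by $\pi^\star$ enter these expressions. Each is $+\infty$ if one of its pairs has $d^\mu(z)=0$.

For $z=(y,\pi^\star(y))$ we have $\sigma^2(z)\le3B\bar c(z)+P_z(V^\star)^2-V^\star(y)^2$. Summing along $\pi^\star$ gives $\sum_zd_s^\star(z)\sigma^2(z)\le3B^2$. Since $\pi^\star$ uses at most $S$ pairs, Cauchy–Schwarz and the definitions give
$$\Phi_s\le B\sqrt{3K_s},\qquad K_{s_{\rm init}}\le SC^\star.\tag{2}$$

### 2.1 Assumptions

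**Assumption 2.1.** The behavior policy $\mu$ is stationary and proper. It need not be known.

For minimax statements, $\mathrm{SSP}(S,A,B,T,C)$ denotes the instances with at most $S$ states and $A$ actions that satisfy Assumption 2.1 and have an optimal policy with $B_\star\le B$, $T_\star\le T$ and $C^\star\le C$.

## 3 Offline learning in SSP

The algorithm plans pessimistically while keeping the option of handing control to a recovery policy $\pi_{\rm rec}$ at price $J$. Put $\iota=\log(8SA/\delta)$ and $b=J+1$, and define
$$\Psi(X_1,\dots,X_m)=\sum_iX_i+4\sqrt{\iota\sum_iX_i^2+16b^2\iota^2}.$$
For samples $(c_i,s_i')$ of $z=(s,a)$, let $\Psi_z(V)$ be this quantity at $X_i=c_i+V(s_i')-V(s)$. Without samples, $\Psi_z(V)=16b\iota>0$.

**Algorithm 1 (pessimistic value iteration with recovery).** *Input:* the data, $\delta\in(0,1)$, $J$ and $\pi_{\rm rec}$.

1. Split the episodes into two groups of size $n'=\lfloor n/2\rfloor$. Let $N_z^{(j)}$ count the plays of $z$ in group $j$.
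2. Set $m_z=\lceil N_z^{(1)}/8\rceil$ if at least $32\iota$ episodes of group 1 contain $z$, and $m_z=0$ otherwise. Set $h=J/\max\{1,\max_zm_z\}$.
3. Keep the first $m_z$ outcomes of $z$ in group 2, or none if there are fewer.
4. Start from $V\equiv0$. While some state has $V(s)<J$ and $\min_a\Psi_{s,a}(V)>0$, raise $V(s)$ by $h$. Call the result $\bar V$.
5. Output the following policy $\bar\pi$. While $\bar V(s)<J$, play the first action with $\Psi_{s,a}(\bar V)\le0$. On reaching a state with $\bar V(s)=J$, hand over to $\pi_{\rm rec}$ for the rest of the episode.

There are at most $SJ/h$ raises, so the running time is polynomial in $S$, $A$ and the size of the data.

**Theorem 3.1 (offline policy learning).** *Run Algorithm 1 with $J\ge B$. With probability at least $1-\delta$, both statements below hold.*

*(a) If $V^{\pi_{\rm rec}}\le J$ at every state, then $\bar\pi$ is proper, $V^{\bar\pi}\le J$, and every state $s$ satisfies*
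$$V^{\bar\pi}(s)-V^\star(s)\le112\sum_zd_s^\star(z)\sqrt{\frac{\operatorname{Var}_z(c+V^\star(s'))\,\iota}{n\,d^\mu(z)}}+32000\,\frac{JK_s\iota}{n}.\tag{3}$$

*(b) Suppose $J=2B$ and $n\ge10^6K_s\iota$ for every state $s$ that $\mu$ can reach from $s_{\rm init}$. Then $\bar\pi$, started at $s_{\rm init}$, never hands over. It acts as a stationary deterministic policy, no recovery policy is needed, and (3) holds at $s_{\rm init}$.*

**Comparison with PVI-SSP.** Under the coverage assumption of Yin et al., $K_s\le T_\star/d_m$ at every state that $\mu$ can reach. Part (b) therefore needs only $n\gtrsim T_\star\iota/d_m$, whereas their burn-in exceeds $ST_\star^2\iota/d_m$. It gives the same kind of policy and the same leading term up to a constant. Its remainder is smaller than that of (1) by a factor of order at least $\sqrt{ST}$. Part (a) covers all smaller sample sizes as well.

**On horizon dependence.** Apart from the instance quantities $\Phi_s$, $K_s$ and the price $J$, the bound (3) involves only $n$ and $\iota$. Hitting times, episode lengths, $d_m$ and the minimum cost do not appear, even inside logarithms.

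## 4 Recovery and the minimax upper bound

We now build a recovery policy from $S,A,B,T$ alone. Let $c_0\ge5$ be a sufficiently large absolute constant. Let $\Lambda$ be the least positive integer with $2^\Lambda\ge2c_0TSAB\Lambda^6$, so that $\Lambda=O(\log(2SABT))$. In this section and Appendix B, put
$$M=2^\Lambda,\qquad L=c_0SAB\Lambda^6,\qquad h=B/M,\qquad\beta=65B\Lambda.$$

The policy runs *trials*, each starting with an empty memory. It pads every observed cost to $\tilde c=c+1/T$. Using the outcomes of $z=(s,a)$ in the current trial, define
$$R_z(N,V)=\sum_{i\le N}\big(\tilde c_i+V(s_i')-V(s)\big).$$
Let $N(z)$ be the number of plays of $z$ so far in the trial, rounded down to a power of two, with $N(z)=0$ if there are none.

**Algorithm 2 (universal recovery).** Run trials until $g$ is reached. A trial sets $V\equiv0$ and repeats the following at the current state $s$.

1. While $R_{s,a}(N(s,a),V)>\beta$ for all $a$, raise $V(s)$ by $h$. End the trial if $V(s)$ would exceed $6B$.
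2. Play the first action with $R_{s,a}(N(s,a),V)\le\beta$.
3. End the trial if $g$ is reached or its total padded cost exceeds $L$.

**Theorem 4.1 (cost of recovery).** *If $B_\star\le B$ and $T_\star\le T$, then Algorithm 2 is proper and its expected cost from every state is at most $J_0=2(L+2)=O(BSA\Lambda^6)$.*

Combining Theorem 3.1(a), Theorem 4.1 and (2) gives the worst-case guarantee. When $n<SC$, use $V^{\bar\pi}\le J_0$.

**Theorem 4.2 (minimax upper bound).** *Run Algorithm 1 with $J=J_0$ and with Algorithm 2 as $\pi_{\rm rec}$. Put $x=\min\{1,SC/n\}$. On every instance of $\mathrm{SSP}(S,A,B,T,C)$, with probability at least $1-\delta$, the output is proper and its gap is*
$$O\big(B\sqrt{x\iota}+BSA\,x\,\iota\log^6(2SABT)\big).$$

## 5 SSP minimax lower bound

**Theorem 5.1.** *There is an absolute constant $\kappa>0$ with the following property. Let $S\ge4$, $A\ge2$, $B\ge1$, $C\ge2$ and $T\ge B+2\log_2S$. Fix any $n$ and any learner, and put $x=\min\{1,SC/n\}$.*

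*(a) On some instance of $\mathrm{SSP}(S,A,B,T,C)$, with probability at least $1/28$, the gap is at least $\kappa\,(B\sqrt x+BSA\,x)$.*

*(b) Suppose also that $T\ge S$ and that the learner outputs stationary, possibly randomized, policies. On some instance of the same class, with probability at least $1/28$, the gap is at least $\kappa\,TA^{\lfloor S/2\rfloor-1}x$.*

**On optimality.** For fixed $\delta<1/28$, Theorems 4.2 and 5.1(a) match up to logarithms at every $n$. For $\epsilon$ below a small constant times $BSA$, the sample complexity is
$$\widetilde\Theta\Big(\frac{B^2SC}{\epsilon^2}+\frac{BS^2AC}{\epsilon}\Big).$$
Thus $B\sqrt{SC/n}$ becomes the minimax rate only when $n$ reaches about $S^3A^2C$. Before that point the number of actions enters polynomially, although coverage is required only for one deterministic policy.

**On memory.** Part (b) shows that, under single-policy coverage alone, no horizon-free bound is possible for stationary outputs.

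## 6 Sketch of the analysis

A large $d^\mu(z)$ does not by itself imply many samples, since it may come from rare, very long episodes. The following lemma shows that $K_s$ already accounts for this.

**Lemma 6.1.** *Every state satisfies $p(s,\pi^\star(s))\ge1/K_s$.*

Hence a state at which (3) is informative has about as many samples as expected. At the other states we can afford to hand over. We then sandwich $\bar V$. A leave-one-out argument shows that it dominates the true cost of $\bar\pi$. A deterministic function close to $V^\star$ passes all the tests of Algorithm 1, so it dominates $\bar V$.

**What makes recovery linear in $S$.** A union bound over all value functions costs a factor $S$ for each pair. But the table in Algorithm 2 only increases, and by at most $6SB$ in total. Its increments of size $\epsilon$ therefore take only $\widetilde O(SB/\epsilon)$ bits to describe. A convexity argument bounds their variance by about $\epsilon$ times the accumulated Bellman residual. The scale $\epsilon$ cancels.

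**On the lower bound.** With about $n/(SC)$ samples per decision, the learner cannot avoid hidden transitions of probability about $SC/n$. We let these lead to a maze whose solution the data never reveal.

## 7 Discussions

### 7.1 The knowledge of $B$

The inputs $B$ and $T$ affect only the last term of (3). Taking $B=n^{1/3}$ and $T=n$ thus gives a parameter-free learner with the same leading term once $n\ge\max\{B_\star^3,T_\star\}$. Its remainder is $\widetilde O(SAK_sn^{-2/3})$. Some loss is unavoidable.

**Proposition 7.1.** *For each $n\ge8$ there are two instances with $S=A=2$ such that Theorem 4.2, given the right $B$, guarantees gap $\widetilde O(n^{-1/6})$ on each. Any learner that sees only the data has gap at least $1/2$, with probability at least $3/8$, on one of them.*

*Proof.* Put $N=n^{1/3}$. At $s_{\rm init}$, action 1 costs 1 and leads to $g$. Action 2 is free, and $\mu$ plays it with probability $N/n$.

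In the first instance every action at both states leads to $g$, so $B=1$ and $C^\star=n^{2/3}$. In the second, action 2 leads with probability $1/(4N)$ to the other state, and otherwise to $g$. Each action at that state costs 1 and exits to $g$ with probability $1/(8N)$, staying put otherwise. So action 2 has value 2, $B=8N$ and $C^\star\le2$.

If the output plays action 2 with probability $\alpha$, the two gaps are $1-\alpha$ and $\alpha$. The two data laws are within total variation $n\cdot\frac Nn\cdot\frac1{4N}=\frac14$. Hence $\mathbb P_1(\alpha\le\frac12)+\mathbb P_2(\alpha>\frac12)\ge\frac34$. ∎

### 7.2 Future directions

We have not optimized the constants or the factor $\Lambda^6$. The lower bound does not cover $1\le C<2$. The exact rate for stationary outputs also remains open.

## 8 Conclusion

The minimax error of offline SSP is the sum of an estimation term and a recovery term. Pessimistic planning with an optimistic recovery policy attains both, up to logarithms, without burn-in or positive costs.

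## Appendix A. Proof of Theorem 3.1

We generate group 2 from *outcome lists*. Each pair has its own infinite i.i.d. list of outcomes, and its $i$-th play reads the $i$-th entry. The lists are independent of each other and of group 1.

### A.1 From coverage to samples

*Proof of Lemma 6.1.* Assume $K_s<\infty$. On the states that $\pi^\star$ can reach from $s$, the function $f(y)=1/p(y,\pi^\star(y))$ is finite. Fix such a state $y$ and put $z=(y,\pi^\star(y))$. Let $q(y')$ be the probability that $\mu$, started at $y'$, ever plays $z$.

For a successor $y'\ne g$ of $z$, the strong Markov property at the first visit to $y'$ gives $p(z)\ge p(y',\pi^\star(y'))\,q(y')$. Thus $f(y')\ge f(y)q(y')$, and this also holds at $y'=g$. Decomposing an episode at its last play of $z$ gives $p(z)=d^\mu(z)(1-P_zq)$. Therefore
$$P_zf\ge f(y)P_zq=f(y)-1/d^\mu(z).$$
Summing along the proper policy $\pi^\star$ gives $f(s)\le K_s$. ∎

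**Lemma A.1.** *With probability at least $1-4SAe^{-\iota}$, every pair has $m_z\le N_z^{(2)}$, and every pair with $n'p(z)\ge64\iota$ has $m_z\ge nd^\mu(z)/48$.*

*Proof.* Fix $z$, write $p=p(z)$ and $d=d^\mu(z)$, and let $k\sim\mathrm{Bin}(n',p)$ count the episodes of group 1 that contain $z$. If $n'p<16\iota$, then $\mathbb P(k\ge32\iota)\le e^{n'p}2^{-32\iota}\le e^{-\iota}$. Outside this event $m_z=0$.

Now let $n'p\ge16\iota$. The number $X$ of plays in one episode, conditioned on being positive, is geometric with mean $d/p$. Hence $\mathbb EX^2\le2d^2/p$. Evaluating the geometric generating function at $(1-\frac p{2d})^{-1}\ge e^{p/(2d)}$ gives $\mathbb Ee^{pX/(2d)}\le1+p$. Also $\mathbb Ee^{-\lambda X}\le e^{-\lambda d+\lambda^2d^2/p}$, which we use at $\lambda=p/(4d)$. Markov's inequality yields
$$\mathbb P(N_z^{(j)}\le n'd/2)\le e^{-n'p/16},\qquad\mathbb P(N_z^{(1)}\ge4n'd)\le e^{-n'p}.$$
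Outside these three events, $N_z^{(1)}/8\le N_z^{(2)}$, so $m_z\le N_z^{(2)}$. If $n'p\ge64\iota$, then $k\ge32\iota$ except with probability $e^{-n'p/8}$, and so $m_z\ge n'd/16\ge nd/48$. ∎

From now on we condition on group 1, so that $m_z$ and $h$ are constants. We analyze the algorithm run on the first $m_z$ entries of each list. On the event of Lemma A.1, this is the actual run.

### A.2 Pessimism

A *grid function* takes values in $\{0,h,\dots,J\}$. Call it *feasible at $s$* if $V(s)=J$ or $\min_a\Psi_{s,a}(V)\le0$.

On $[-b,\infty)^m$, every partial derivative of $\Psi$ is at least $1-4\iota b/(4b\iota)=0$, so $\Psi$ is nondecreasing there. Suppose $U$ is feasible at $s$, $V\le U$ and $V(s)=U(s)$. Then $V$ is feasible at $s$, and step 4 does not raise it there. By induction, **$\bar V$ is the least grid function that is feasible at every state.**

**Lemma A.2.** *With probability at least $1-2SAe^{-\iota}$, every $z=(s,a)$ with $\Psi_z(\bar V)\le0$ satisfies $\bar c(z)+P_z\bar V<\bar V(s)$.*

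*Proof.* Fix $z=(s,a)$ with $m_z\ge1$. For a grid value $u$, let $V^u$ be the least grid function with $V^u(s)=u$ that is feasible at all other states. It is obtained by running step 4 with $V(s)$ frozen at $u$, so it is independent of the list of $z$.

If $u=\bar V(s)$, then $V^u\le\bar V$ with equality at $s$. Hence $V^u$ is feasible at $s$ too, and $V^u=\bar V$.

If $u\le u'$, the function equal to $\min\{J,V^u+u'-u\}$ away from $g$ has value $u'$ at $s$ and is feasible elsewhere. Hence $V^{u'}\le V^u+u'-u$. It follows that $X^u=c+V^u(s')-u$ is nonincreasing in $u$ for every outcome.

Let $u_0$ be the largest grid value with $\mathbb E_zX^{u_0}\ge0$. It exists because $u=0$ qualifies, and it is independent of the list of $z$. Put $Q=\sum_i(X_i^{u_0})^2$. By Lemma D.2(i) and (ii), with probability at least $1-2e^{-\iota}$,
$$\sum_iX_i^{u_0}\ge-2\sqrt{\iota Q+b^2\iota^2}-2b\iota,$$
which implies $\Psi_z(V^{u_0})>0$. By monotonicity, $\Psi_z(V^u)>0$ for all $u\le u_0$. So $\Psi_z(\bar V)\le0$ forces $\bar V(s)>u_0$, and then $\mathbb E_zX^{\bar V(s)}<0$. ∎

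### A.3 A feasible function close to $V^\star$

Define $G(s)=56\,\Phi_s\sqrt{\iota/n}+8000\,bK_s\iota/n$.

**Lemma A.3.** *Suppose the $m_z$ satisfy the lower bounds of Lemma A.1. With probability at least $1-2Se^{-\iota}$, we have $\bar V\le V^\star+2G$.*

*Proof.* Put
$$\tilde G=\min\{G,b\},\qquad\phi(y)=2y-\frac{y^2}{2b},\qquad W=\min\{J,\,V^\star+\phi(\tilde G)\}.$$
Let $W_h$ be $W$ rounded down to the grid. Since $W_h\le V^\star+2G$, it suffices to show that $W_h$ is feasible everywhere.

Fix $s$ with $W_h(s)<J$, and put $z=(s,\pi^\star(s))$, $m=m_z$ and $d=d^\mu(z)$. Then $W(s)<J$, and $G(s)<b$ because $\phi(b)>J$. Lemma 6.1 gives $np(z)\ge n/K_s>8000\iota$. Consequently $w:=\iota/m\le48\iota/(nd)$. By definition of $\Phi$ and $K$,
$$G(s)=\rho+P_zG,\qquad\rho=56\,\sigma(z)\sqrt{\frac{\iota}{nd}}+\frac{8000\,b\iota}{nd}.$$

For an outcome of $z$, let
$$\xi=c+V^\star(s')-V^\star(s),\qquad Z=\tilde G(s')-\tilde G(s),\qquad\zeta=\phi(\tilde G(s'))-\phi(\tilde G(s)).$$
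Then $\mathbb E\xi=0$, $\mathbb E\xi^2=\sigma^2(z)$ and $\mathbb EZ\le-\rho$. We have $\zeta=\phi'(\tilde G(s))Z-Z^2/(2b)$, and $1\le\phi'\le2$ on $[0,b]$. Thus $|\zeta|\le2|Z|$ and
$$\mathbb E\zeta\le-\rho-\mathbb E\zeta^2/(8b).\tag{4}$$

The variable $Y=\xi+\zeta$ is a fixed function of the outcome, with $|Y|\le5b/2$ and $c+W_h(s')-W_h(s)\le Y+h$. Put $v=\mathbb EY^2$ and recall that $mh\le b$. By monotonicity of $\Psi$ and Lemma D.2(i) and (iii), with probability at least $1-2e^{-\iota}$,
$$\Psi_z(W_h)\le m\mathbb EY+\sqrt{2mv\iota}+5b\iota+b+4\sqrt\iota\big(\sqrt{2mv}+\tfrac52b\sqrt\iota+b\big)+16b\iota.$$
Hence $\Psi_z(W_h)/m\le\mathbb E\zeta+8\sqrt{wv}+36bw$. Now use $\sqrt v\le\sigma(z)+\sqrt{\mathbb E\zeta^2}$, the inequality $8\sqrt{w\mathbb E\zeta^2}\le\mathbb E\zeta^2/(8b)+128bw$, and (4). This gives
$$\Psi_z(W_h)/m\le-\rho+8\sigma(z)\sqrt w+164\,bw\le0.\qquad∎$$

### A.4 Completing the proof

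The three lemmas hold together with probability at least $1-8SAe^{-\iota}=1-\delta$. There are finitely many pairs, so the strict inequalities of Lemma A.2 hold with a common margin $\eta>0$.

Run $\bar\pi$ from $s$ until it reaches $g$ or hands over. Summing these inequalities shows that this takes at most $J/\eta$ steps in expectation, and that
$$\mathbb E[\text{cost paid until then}]+J\,\mathbb P(\text{hand-over})\le\bar V(s).\tag{5}$$
In case (a), this gives properness and $V^{\bar\pi}\le\bar V\le J$. Lemma A.3 and $b\le2J$ give (3).

In case (b), Lemma A.3 and (2) give $\bar V(s)\le(1+0.194+0.064)B<J$ at every state that $\mu$ can reach. Before handing over, $\bar\pi$ plays only pairs that occur in the data, so it stays among those states. It therefore never hands over, and (5) again gives (3). ∎

## Appendix B. Proof of Theorem 4.1

A trial takes at least one step and costs at most $L+2$. It suffices to show that a trial, from any state, reaches $g$ with probability at least $1/2$. Constants hidden in $O(\cdot)$ below do not depend on $c_0$. Note that $M\ge10SAB$.

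Generate the trial from fresh outcome lists. Each step has padded cost at least $1/T$, so the number of steps is $\tau\le TL+1\le M$. Sums over $t$ run over $1\le t\le\tau$.

Let $z_t=(s_t,a_t)$ be the pair played at step $t$. Let $V_t$ and $N_t$ be the values of $V$ and $N(z_t)$ when it is chosen, and set $V_t=V_\tau$ for $\tau<t\le M$. Write $P_t$ and $\operatorname{Var}_t$ for the next-state expectation and variance at $z_t$, and $\bar c_t$ for its mean padded cost. Let $\hat P_{z,N}$ and $\hat c_{z,N}$ be the empirical transition law and mean padded cost of the first $N$ entries of the list of $z$. As an index, $N$ ranges over $\{1,2,4,\dots,M\}$.

### B.1 The table stays bounded

**Lemma B.1.** *With probability at least $9/10$, the trial does not end in step 1.*

*Proof.* Let $U\le2B$ be the value of $\pi^\star$ under padded costs, and put $W=4U-U^2/(2B)\in[0,6B]$. For an outcome of $z=(s,\pi^\star(s))$, let $Z=U(s')-U(s)$ and
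$$X=\tilde c+W(s')-W(s)=\tilde c+\big(4-U(s)/B\big)Z-Z^2/(2B).$$
Since $\mathbb EZ=-\mathbb E\tilde c$, we have $\mathbb EX\le-\mathbb E\tilde c-\mathbb EZ^2/(2B)$. Since $\tilde c\le2$ and $|W(s')-W(s)|\le4|Z|$,
$$\mathbb EX^2\le4\mathbb E\tilde c+32\mathbb EZ^2\le-64B\,\mathbb EX.$$
As $|X|\le8B$, Lemma D.1 gives $\mathbb Ee^{X/(64B)}\le1$. By Ville's maximal inequality, except with probability $Se^{-\Lambda}\le1/10$, we have $R_z(N,W)\le64B\Lambda$ for all $N$ and all such $z$.

Round $W$ down to a multiple of $h$, obtaining $W_h$. Then $R_z(N,W_h)\le64B\Lambda+Mh=\beta$. If $V\le W_h$ and $V(s)=W_h(s)$, then $R_z(N,V)\le\beta$, so $V(s)$ is not raised. Thus $V\le W_h\le6B$ throughout. ∎

### B.2 A uniform bound on the noise

For a sequence $f=(f_t)_{t\le M}$ of functions on states, define
$$\operatorname{err}_t(f)=\max_{N\ge N_t}|(\hat P_{z_t,N}-P_t)f_t|,\qquad\mathcal M(f)=\sum_t\big(f_t(s_{t+1})-P_tf_t\big),$$
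$$\|f\|=|\mathcal M(f)|+\sum_t\operatorname{err}_t(f),\qquad\operatorname{Dr}(f)=\sum_t|P_tf_t-f_t(s_t)|.$$
The map $\|\cdot\|$ is a seminorm.

Call $f$ a *step sequence* of level $j\in\{0,\dots,\Lambda\}$ if the following hold:

- it equals a single function $f_I$ on each dyadic block $I$ of $2^j$ consecutive times;
- its values are nonnegative multiples of $h$;
- $\sum_If_I(s)\le6B$ for every state $s$.

Put $\ell=\Lambda+3$ and $\theta=1/(576\ell^2)$.

**Lemma B.2.** *With probability at least $9/10$, all step sequences satisfy*
$$\|f\|\le8\ell\theta\operatorname{Dr}(f)+O(SAB\Lambda^5).$$

*Proof.* **Step 1: one deterministic sequence.** Let $u$ be deterministic with values in $[0,\epsilon]$. Put $\lambda=\theta/\epsilon$ and let $y>0$. Lemma D.1 and optional stopping give
$$|\mathcal M(u)|\le\lambda\sum_t\operatorname{Var}_t(u_t)+y/\lambda$$
except with probability $2e^{-y}$. Next define
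$$Y_{z,N}=\max_{t\le M}N\big(|(\hat P_{z,N}-P_z)u_t|-\lambda\operatorname{Var}_z(u_t)\big)_+.$$
Lemma D.1 gives $\mathbb Ee^{\lambda Y_{z,N}}\le1+2M$. For fixed $N$ these variables are independent across $z$. Hence $\sum_zY_{z,N}\le(y+SA\log(1+2M))/\lambda$, except with probability $e^{-y}$ for each $N$.

By definition, $\operatorname{err}_t(u)\le\lambda\operatorname{Var}_t(u_t)+\sum_{N\ge N_t}Y_{z_t,N}/N$. At most $2N$ steps have $z_t=z$ and $N_t\le N$. So, except with probability $\ell e^{-y}$,
$$\|u\|\le\frac{2\theta}\epsilon\sum_t\operatorname{Var}_t(u_t)+O\Big(\frac{\Lambda\epsilon\,(y+SA\Lambda)}\theta\Big).\tag{6}$$

**Step 2: layers.** For $0\le k<\ell$, let $\epsilon_k=2^kh\le4B$ and $\chi_k(r)=\min\{(r-\epsilon_k+h)_+,\epsilon_k\}$. These functions sum to the identity on $[0,6B]$. So a step sequence decomposes as $f=\sum_kf^k$ with $f^k=\chi_k(f)$.

An entry $f_I^k(s)$ is nonzero only if $f_I(s)\ge\epsilon_k$. There are thus at most $6SB/\epsilon_k$ nonzero entries. Each is specified by a block, a state and one of at most $4M$ values. For a given level, the number of possible $f^k$ is therefore at most
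$$(1+4SM^2)^{6SB/\epsilon_k}\le M^{18SB/\epsilon_k}.$$

Apply (6) to every possible $f^k$ and $(f^k)^2/(2\epsilon_k)$, with $y$ a large constant times $\Lambda SB/\epsilon_k$. The second sequence is a 1-Lipschitz function of the first, so its variances are no larger. Since $SB/\epsilon_k\ge1/4$, the union bound over all levels, layers and sequences fails with probability at most $1/10$. Outside that event, every step sequence satisfies
$$\max\Big\{\|f^k\|,\ \Big\|\frac{(f^k)^2}{2\epsilon_k}\Big\|\Big\}\le2\theta\nu+\Gamma\quad\text{for all }k,\tag{7}$$
where $\nu=\max_k\epsilon_k^{-1}\sum_t\operatorname{Var}_t(f_t^k)$ and $\Gamma=O(SAB\Lambda^4)$.

**Step 3: bounding the variance.** On $[0,6B]$ let
$$\phi_k(r)=\frac1{\epsilon_k}\int_0^r\chi_k=\frac{\chi_k(r)^2}{2\epsilon_k}+\sum_{k'>k}\chi_{k'}(r).$$
This function is convex, and its derivative $\chi_k/\epsilon_k\in[0,1]$ is $(1/\epsilon_k)$-Lipschitz. Hence
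$$\frac{(\chi_k(r')-\chi_k(r))^2}{2\epsilon_k}\le\phi_k(r')-\phi_k(r)-\phi_k'(r)(r'-r).$$
Take $r=f_t(s_t)$ and $r'=f_t(s')$, average over $s'\sim P_t$, and sum over $t$. This gives
$$\frac1{2\epsilon_k}\sum_t\operatorname{Var}_t(f_t^k)\le\sum_t\big[\phi_k(f_t(s_{t+1}))-\phi_k(f_t(s_t))\big]+|\mathcal M(\phi_k(f))|+\operatorname{Dr}(f).$$

The first sum on the right telescopes within each block, so it is at most $\sum_I\max_sf_I(s)\le6SB$. By (7) and the formula for $\phi_k$, the second term is at most $\ell(2\theta\nu+\Gamma)$. Maximizing over $k$ and using $4\ell\theta\le1/2$ gives
$$\nu\le4\operatorname{Dr}(f)+24SB+4\ell\Gamma.$$
Substitute this into $\|f\|\le\ell(2\theta\nu+\Gamma)$. ∎

### B.3 Bounding the cost

For $0\le j\le\Lambda$ let $V_t^j=V_{2^j\lceil t/2^j\rceil}$, and let $V^{\Lambda+1}\equiv0$. Define
$$r_t^j=\bar c_t+P_tV_t^j-V_t^j(s_t),\qquad D=\max_{0\le j\le\Lambda+1}\sum_t|r_t^j|.$$
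In particular, $\sum_t\bar c_t\le D$.

The table $V_t$ is nondecreasing in $t$ and bounded by $6B$. So $V^{j+1}-V^j$ is a step sequence of level $j$ for $j<\Lambda$, and $V^\Lambda-V^{\Lambda+1}$ is one of level $\Lambda$. Each has $\operatorname{Dr}\le2D$. Lemma B.2 and the triangle inequality give, for every $j$,
$$\|V^j\|\le E:=D/36+c_1SAB\Lambda^6,\tag{8}$$
where $c_1\ge12$ is an absolute constant.

Next put $\gamma_t=\beta/\max\{1,N_t\}+\max_{N\ge N_t}|\hat c_{z_t,N}-\bar c_t|$. Use Lemma D.2(i), the inequality $\tilde c^2\le2\tilde c$, and a union bound over $z$ and $N$. With probability at least $9/10$,
$$\gamma_t\le\theta\bar c_t+O(B\Lambda^3)/\max\{1,N_t\}\quad\text{for all }t.$$
Since $\sum_t1/\max\{1,N_t\}\le SA(\Lambda+1)$, we get $\sum_t\gamma_t\le E$ after enlarging $c_1$. We now bound the residuals in three steps.

**Signed sums.** The sum $\sum_t[V_t^j(s_{t+1})-V_t^j(s_t)]$ telescopes, up to changes of the table that total at most $6SB$. Its absolute value is thus at most $12SB\le E$. Together with $|\mathcal M(V^j)|\le E$, this gives
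$$\Big|\sum_tr_t^j-\sum_t\bar c_t\Big|\le2E.\tag{9}$$

**Positive parts.** The action rule gives $r_t^0\le\gamma_t+\operatorname{err}_t(V^0)$. When $N_t=0$, this holds because $r_t^0\le8B\le\beta$. Hence $\sum_t(r_t^0)_+\le2E$, and (9) yields
$$\sum_t\bar c_t+\sum_t(r_t^0)_-\le4E.\tag{10}$$

**Negative parts.** Fix $t$ and $j\le\Lambda$. If $V_t^j(s_t)=V_t(s_t)$, then $r_t^j\ge r_t^0$, because $V_t^j\ge V_t$.

Otherwise, let $t'>t$ be the last step up to $\min\{\tau,2^j\lceil t/2^j\rceil\}$ at which the state $s_t$ was raised. Let $N\ge\max\{1,N_t\}$ be the value of $N(z_t)$ at that step. Just before the last raise, every action at $s_t$ had $R>\beta$. Therefore $R_{z_t}(N,V_{t'})\ge\beta-Nh\ge0$. Since $V_t^j\ge V_{t'}$ with equality at $s_t$, we also have $R_{z_t}(N,V_t^j)\ge0$. This implies $r_t^j\ge-\gamma_t-\operatorname{err}_t(V^j)$.

In both cases $(r_t^j)_-\le(r_t^0)_-+\gamma_t+\operatorname{err}_t(V^j)$, so $\sum_t(r_t^j)_-\le6E$.

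By (9) and (10), $\sum_t|r_t^j|=\sum_tr_t^j+2\sum_t(r_t^j)_-\le18E$ for $j\le\Lambda$. The case $j=\Lambda+1$ is covered by (10). Thus $D\le18E$, and (8) gives $E\le2c_1SAB\Lambda^6$.

Finally, Lemma D.1 shows that $\exp\sum_t(\tilde c_t/2-\bar c_t)$ has expectation at most 1. With probability at least $9/10$, the realized padded cost is therefore at most $8E+2\log10$. This is less than $L$ if $c_0>16c_1+5$.

The four events used in this appendix hold together with probability at least $6/10$. On their intersection the trial exceeds neither its table bound nor its budget, so it ends at $g$. ∎

## Appendix C. Proof of Theorem 5.1

We draw the instance at random and bound the probability over both the instance and the data. Some fixed instance then does at least as badly.

### C.1 The common construction

Each instance contains $s_{\rm init}$, $k$ *gates* and a *hub*. Actions at the hub cost 1, and all other actions are free. Draw $v$ uniformly from $\{1,2\}^k$. The parameters $p_0,q,H$ are set below.

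- At $s_{\rm init}$, action 1 leads to a uniformly random gate. All other actions lead to the hub.
- At gate $i$, action $v_i$ leads to the hub with probability $p_0$, and action $3-v_i$ does so with probability $p_0+q$. Otherwise they lead to $g$. All remaining actions lead to the hub.
- At the hub, every action other than 1 leads to $g$ with probability $1/H$ and otherwise stays. Action 1 is specified below.

At $s_{\rm init}$, $\mu$ plays action 1 with probability $2/C$ and action 2 otherwise. It is uniform on $\{1,2\}$ at gates and plays action 2 elsewhere. It is proper in all the instances below. The optimal policy plays action 1 and then $v_i$. Its visit ratios are $C/2$ at $s_{\rm init}$ and $C$ at the gates.

Let $e_i$ be the probability that the output policy does not play $v_i$ on arriving at gate $i$, and let $\bar e=\frac1k\sum_ie_i$. The output reaches the hub with probability at least $p_0+q\bar e$.

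We use two parameter choices. In each, changing one $v_i$ changes the data law by at most $1/2$ in total variation.

- **Choice I:** $p_0=\frac12$ and $q=\frac14\min\{1,\sqrt{Ck/n}\}$. The KL divergence is $\frac{nq}{Ck}\log\frac{1+2q}{1-2q}\le\frac{8nq^2}{Ck}\le\frac12$, and Pinsker's inequality applies.
- **Choice II:** $p_0=0$ and $q=\min\{1,Ck/(4n)\}$. The total variation is at most $2q/(Ck)$ per episode.

For a fixed output, the values of $e_i$ under the two choices of $v_i$ sum to at least 1. Assouad's argument therefore gives $\mathbb E\bar e\ge1/4$. Since $\bar e\le1$,
$$\mathbb P(\bar e\ge1/8)\ge1/7.\tag{11}$$

### C.2 Proof of part (a)

Let $k$ be the largest power of two with $3k+1\le S$, so that $k\ge S/8$. It suffices to prove each of the two terms separately.

**The term $B\sqrt x$.** Use choice I with $H=B$, and let action 1 at the hub behave like the others. Take $\pi^\star$ to play action 2 there, so that its visit ratio at the hub is at most 1. The instance belongs to the class. Every policy has value $B$ at the hub, so the gap is at least $Bq\bar e$. Now apply (11).

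**The term $BSAx$.** Use choice II with $H=BkA$. Add a complete binary tree with $k$ leaves.

- Action 1 at the hub moves to the root with probability $1/B$ and otherwise stays.
- At an internal node, action 1 moves left and the other actions move right.
- Among the $kA$ leaf–action pairs, a uniformly random *key* leads to $g$. All the others return to the hub.

Here $V^\star(s_{\rm init})=0$, $B_\star=B$ and $T_\star\le B+2\log_2S$. From $s_{\rm init}$ the optimal policy never reaches the hub, so $C^\star=C$. Logged episodes never enter the tree. The key is thus independent of $v$, of the output, and of the output's history up to its first visit to the hub.

Fix $v$ and the output, and condition on reaching the hub. Put $t=\lfloor H/16\rfloor$. Compare the run with one in which no leaf–action pair is the key. The two agree until the key is played. In the comparison run, the first $t$ hub steps start at most $t/B$ descents in expectation, and each descent tries one pair. Averaged over the key, the probability of finishing with at most $t$ hub steps is therefore at most
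$$\frac tH+\frac t{BkA}\le\frac18.$$

By Markov's inequality, this probability is at most $1/2$ for at least three quarters of the keys. For those keys, the conditional expected cost is at least $(t+1)/2\ge H/32$. By (11), with probability at least $3/28$ the gap is at least $qH/256=\Omega(BSAx)$. ∎

### C.3 Proof of part (b)

Take $k=\lfloor S/2\rfloor-1\ge S/5$, choice II, and $H=A^kT/2$. Add states $y_1,\dots,y_k$ with independent uniform key actions $a_1,\dots,a_k$.

- Action 1 at the hub leads to $y_1$.
- For $j<k$, action $a_j$ at $y_j$ leads to $y_{j+1}$.
- At $y_k$, action $a_k$ leads to $g$ with probability $2/T$ and otherwise stays.
- All other actions at these states return to the hub.

Then $V^\star(s_{\rm init})=0$, $B_\star=1$, $T_\star\le k+T/2\le T$ and $C^\star=C$. The keys are again independent of $v$ and of the output.

Fix a stationary output, and let $\pi_j$ be its probability of playing $a_j$ at $y_j$. Over the keys, $\mathbb P(\pi_k>1/2)\le1/2$ and $\mathbb E\prod_j\pi_j=A^{-k}$. So with probability at least $1/4$, both $\pi_k\le1/2$ and $\prod_j\pi_j\le4A^{-k}$. In that case a passage through the chain reaches $g$ with probability
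$$\Big(\prod_{j<k}\pi_j\Big)\frac{2\pi_k/T}{1-\pi_k+2\pi_k/T}\le\frac{16}{TA^k}=\frac8H.$$
Each hub step is then the last one with probability at most $8/H$, so the value of the hub is at least $H/8$. By (11), with probability at least $1/28$ the gap is at least $qH/64=\Omega(TA^kx)$. ∎

## Appendix D. Technical lemmas

**Lemma D.1.** *If $|\lambda X|\le1$, then $\mathbb Ee^{\lambda X}\le\exp(\lambda\mathbb EX+\lambda^2\mathbb EX^2)$. If $X\in[0,1]$, then $\mathbb Ee^X\le e^{2\mathbb EX}$ and $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$.*

*Proof.* Use $e^y\le1+y+y^2$ for $|y|\le1$. On $[0,1]$, use $e^y\le1+2y$ and $e^{-y}\le1-y/2$. ∎

**Lemma D.2.** *Let $X_1,\dots,X_m$ be i.i.d. with $|X_i|\le r$ and $v=\mathbb EX_1^2$, and let $\iota>0$. Each of the following holds with probability at least $1-e^{-\iota}$:*

*(i) $\sum_i(X_i-\mathbb EX_i)\le\sqrt{2mv\iota}+2r\iota$, and likewise with $-X_i$ in place of $X_i$;*

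*(ii) $\sum_iX_i^2\ge mv/2-r^2\iota$;*

*(iii) $\sum_iX_i^2\le2mv+r^2\iota$.*

*Proof.* Part (i) is Bernstein's inequality. Parts (ii) and (iii) follow from Markov's inequality and Lemma D.1 applied to $X_i^2/r^2$. ∎
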